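\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{theo}{Theorem}[section]
\newtheorem*{theo*}{Theorem}
\newtheorem{cor}[theo]{Corollary}
\newtheorem{prop}[theo]{Proposition}
\newtheorem{lem}[theo]{Lemma}
\newtheorem{defi}[theo]{Definition}
\theoremstyle{remark}
\newtheorem{rem}[theo]{Remark}
\newtheorem*{ex*}{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\J}{\mathbb{J}}
\newcommand{\bF}{\mathbf{F}}
\newcommand{\bG}{\mathbf{G}}
\newcommand{\cf}{\mathcal{F}}
\newcommand{\cm}{\mathcal{M}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}

\title[Order statistics with a continuum of given marginals]
{Maximum entropy order statistics with a continuum of given marginals}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study the maximum entropy distribution of $d$ order statistics when the
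marginals are taken along a continuous, stochastically increasing curve and
$d$ goes to infinity. We prove that it converges to a non-decreasing Markov
process which does not depend on how the curve is sampled. If each marginal
has a square integrable density, or a $1/2$-H\"older distribution function,
then the limit is the quantile process. Both exponents are optimal: we
construct a curve of densities, bounded in $L^p$ for every $p<2$, for which
the smallest and the largest order statistics remain almost independent,
however many marginals are prescribed between them. The proofs rest on a
characterization of the maximum entropy coupling as the least concordant of
the totally positive ordered couplings.
\end{abstract}

\maketitle

\section{Introduction}

Random vectors with ordered components, $X_1\leq\cdots\leq X_d$, describe the
successive states of a quantity which can only grow, such as the size of a
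crack. Often only the one-dimensional marginals are known, and a dependence
structure has to be chosen. The admissible copulas are studied by Lebrun and
Dutfoy~\cite{LD}. For $d=2$, the most concordant ordered coupling is the
comonotone one, and the least concordant is described by Arnold, Molchanov and
Ziegel~\cite{AMZ} and by Nutz and Wang~\cite{NW}. Ordered pairs which are as
independent as the constraint allows go back to Kellerer~\cite{Ke}. For
general $d$, Butucea, Delmas, Dutfoy and Fischer~\cite{BDDF} found the
distribution of maximal entropy. For cumulative distribution functions (cdf's)
$F_1\geq\cdots\geq F_d$ of finite entropy, the maximum is finite exactly when
$\J(F_{i-1},F_i)<+\infty$ for $2\leq i\leq d$, where
\[
 \J(F,G)=\int_\R |\log(F-G)|\,dG ,
\]
and the maximizer is then an explicit Markov chain.

For a whole stochastically increasing family $\bF=(\bF_t,\,t\in[0,1])$, the
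existence of non-decreasing processes with these marginals is treated, on
general ordered spaces, by Kamae and Krengel~\cite{KK}. On the real line the
basic example is the \emph{quantile process} $(\bF_t^{-1}(U),\,t\in[0,1])$,
with $U$ uniform. Boubel and Juillet~\cite{BJ} obtain a canonical Markov
process by composing comonotone couplings along subdivisions of the time
interval. For atomless marginals it is the quantile process itself. In the
parallel theory for the convex order, Lowther~\cite{Lo} proved uniqueness
within a class of strong Markov martingales. Entropy minimization with many
marginals and a Brownian reference, without order constraint, is studied for
instance by Yao, Kim and Schiebinger~\cite{YKS}.

\medskip

We ask what becomes of the distribution of \cite{BDDF} when more and more
marginals are prescribed along a continuous curve $\bF$. \emph{Does it have a
limit, and does any randomness survive beyond the choice of the starting
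point?} To our knowledge this question has not been considered.

Let $\cf^0$ be the set of curves $\bF$ of cdf's of finite entropy such that
$t\mapsto\bF_t(x)$ is continuous and non-increasing for all $x$, and
$\J(\bF_s,\bF_t)<+\infty$ for all $s<t$. For a subdivision
$\tau=\{0=t_1<\cdots<t_d=1\}$ with mesh $|\tau|$, let $X^\tau$ be the vector
of maximum entropy order statistics with marginals $(\bF_t,\,t\in\tau)$,
viewed as a piecewise constant process on $[0,1]$. The following statement
gathers Theorem~\ref{theo:limit}, Corollary~\ref{cor:L2} and
Theorem~\ref{theo:rough}.

\begin{theo*}
\leavevmode
\begin{itemize}
\item[(a)] Let $\bF\in\cf^0$. As $|\tau|\to0$, the finite-dimensional
distributions of $X^\tau$ converge to those of a non-decreasing Markov process
$X^\bF$. It is the least concordant of the non-decreasing Markov processes
with marginals $\bF$ whose two-dimensional distributions are totally positive
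of order two.
\item[(b)] Let $\bF\in\cf^0$, and assume that for all but countably many $t$:
\begin{equation}\label{eq:reg}
 \liminf_{r\downarrow0}\frac{\bF_t(x)-\bF_t(x-r)}{\sqrt r}<+\infty
 \quad\text{for all }x\in\R .
\end{equation}
Then $X^\bF$ is the quantile process. Condition \eqref{eq:reg} holds if
$\bF_t$ is $1/2$-H\"older, and in particular if its density belongs to $L^2$.
\item[(c)] For every $\eps>0$ there exists $\bF\in\cf^0$, whose densities form
a continuous curve in $L^p$ for every $1\leq p<2$, with the following
properties. No pair $(X^\bF_s,X^\bF_t)$ with $s<t$ is comonotone. The copula
$C$ of $(X^\bF_0,X^\bF_1)$, and that of $(X^\tau_0,X^\tau_1)$ for every
$\tau$, satisfy
\[
 uv\leq C(u,v)\leq uv+\eps,\qquad u,v\in[0,1].
\]
The cdf's $\bF_t$ are $\alpha$-H\"older, uniformly in $t$, for every
$\alpha<1/2$.
\end{itemize}
\end{theo*}

Thus, for regular marginals, the least informative ordered couplings converge
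to a process in which one coordinate determines all the others. No uniformity
in $t$ is required in (b), nor any regularity in $t$ beyond continuity. By (c),
the conclusion fails just below the exponents $p=2$ and $\alpha=1/2$. In
particular, maximizing the entropy can select a process different from that of
\cite{BJ}, even for a continuous curve of absolutely continuous marginals.

\begin{ex*}
Exponential marginals are the first example of \cite{BDDF}. Let $\bF_t$ be the
exponential cdf with mean $e^{t}$. Then $\bF\in\cf^0$, and by (b) the limit is
$X^\bF_t=e^tX^\bF_0$. Since $\|\bF_s-\bF_t\|_\infty\leq|t-s|/e$,
Proposition~\ref{prop:rate} gives a rate: for $d$ equally spaced times,
\[
 \E\left[\big(\bF_1(X^\tau_1)-\bF_0(X^\tau_0)\big)^2\right]
 \leq\frac{1}{e^2(d-1)}\cdot
\]
\end{ex*}

To prove (a), we show that the maximum entropy coupling realizes the equality
in a differential inequality satisfied by all totally positive ordered
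couplings. Inserting a marginal therefore increases the concordance. The idea
of using an order on copulas to control compositions along subdivisions comes
from \cite{BJ}. For (b), we attach to the process a function $\Gamma(x,u)$ of
the position $x$ and the rank $u$. It is non-decreasing in $x$, convex in $u$,
and constant in $x$ only for the quantile process. A contact set argument in
the style of Aleksandrov and Krylov~\cite{Kr76}, together with Krylov's
differentiability theorem~\cite{Kr87}, then yields a point where
\eqref{eq:reg} fails. For (c), we replace a step which shuffles a block of mass
by many smaller steps which shuffle it almost as well, and we iterate. Mixing
through a cascade of scales is a known mechanism for transport equations, see
Aizenman~\cite{Ai} and Armstrong and Vicol~\cite{AV}. Here it has to be carried
out on the line, with all the mass moving in the same direction.

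\medskip

Section~\ref{sec:not} fixes the notations and recalls the result of
\cite{BDDF}. Section~\ref{sec:tp} is devoted to totally positive ordered Markov
processes. We construct $X^\bF$ in Section~\ref{sec:limit} and present the
regularity threshold in Section~\ref{sec:threshold}. The longer proofs are in
Section~\ref{sec:proofs}, and Section~\ref{sec:overview} lists the notations.

\section{Notations and definitions}\label{sec:not}

\subsection{Curves of marginals}
We set $I=[0,1]$. Let $\cf$ be the set of families $\bF=(\bF_t,\,t\in I)$ of
continuous cdf's on $\R$ such that $t\mapsto\bF_t(x)$ is continuous and
non-increasing for all $x$. For $\bF\in\cf$, the map $t\mapsto\bF_t$ is
continuous for the uniform norm, so $(t,x)\mapsto\bF_t(x)$ is continuous on
$I\times[-\infty,+\infty]$. The subset $\cf^0\subset\cf$ consists of the curves
such that each $\bF_t$ has a density $\mathbf f_t$ with
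$\int\mathbf f_t|\log\mathbf f_t|<+\infty$, and $\J(\bF_s,\bF_t)<+\infty$ for
$s<t$.

A subdivision is a finite set $\tau\subset I$ containing $0$ and $1$. We put
$\tau(t)=\max(\tau\cap[0,t])$. A process $Y$ indexed by $\tau$ is extended to
$I$ by $Y_t=Y_{\tau(t)}$. Convergence of processes always means convergence of
the finite-dimensional distributions.

\subsection{Copulas and Markov operators}
Let $(U,V)$ have uniform marginals on $I$ and cdf $C$. The Markov operator of
the copula $C$ is the contraction $K_C$ of $L^2(I)$ given by
$K_Cg(u)=\E[g(V)\mid U=u]$. We have $K_C\ind_{[0,v]}=\partial_1C(\cdot,v)$.
The product of Darsow, Nguyen and Olsen~\cite{DNO},
\begin{equation}\label{eq:star}
 (C*D)(u,v)=\int_I\partial_2C(u,w)\,\partial_1D(w,v)\,dw ,
\end{equation}
is the copula with operator $K_CK_D$. Its unit is the comonotone copula
$C^+(u,v)=\min(u,v)$, which is also the largest copula. We say that $C$ is less
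concordant than $D$ if $C\leq D$.

For a process $Y$ with continuous marginal cdf's, $C^Y_{s,t}$ is the copula of
$(Y_s,Y_t)$ and $K^Y_{s,t}$ is its operator. If $Y$ is Markov, then
$C^Y_{r,t}=C^Y_{r,s}*C^Y_{s,t}$ for $r\leq s\leq t$, and these copulas and the
marginals determine the distribution of $Y$.

\subsection{Total positivity}
A random pair $(Y_1,Y_2)$ is totally positive of order two (TP$_2$) if, for all
intervals $A_1<A_2$ and $B_1<B_2$, the numbers
$p_{ij}=\P(Y_1\in A_i,\,Y_2\in B_j)$ satisfy $p_{11}p_{22}\geq p_{12}p_{21}$.
Equivalently:
\begin{equation}\label{eq:tp}
 p_{11}\,(p_{12}+p_{22})\geq p_{12}\,(p_{11}+p_{21}).
\end{equation}
For continuous marginal cdf's this is a property of the copula. It holds for
$C^+$. It also holds if the pair has a density $c$ with
$c(x,y)c(x',y')\geq c(x,y')c(x',y)$ for $x<x'$ and $y<y'$.

\subsection{Maximum entropy order statistics}
Let $F\geq G$ be cdf's with densities $f,g$ of finite entropy, and with
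$\J(F,G)<+\infty$. We set:
\[
 \rho=F-G,\qquad \Psi=\{\rho>0\},\qquad \ell=g/\rho\ \text{ on }\Psi .
\]
We have $f=g=0$ a.e. outside $\Psi$, because $\J(F,G)$ is finite and $\rho'=0$
a.e. on $\{\rho=0\}$. On a connected component $(a,b)$ of $\Psi$ we have
$\rho\leq G(b)-G$, so that $\int_x^b\ell=+\infty$ for $x\in(a,b)$. Hence, for
$x\in\Psi$, the function
\begin{equation}\label{eq:kernel}
 k_{F,G}(x,y)=\ell(y)\exp\Big(-\int_x^y\ell\Big)\,
 \ind_{\{x\leq y,\ [x,y]\subset\Psi\}}
\end{equation}
is a probability density in $y$.

\begin{theo}[{\cite[Theorem 5.4]{BDDF}}]\label{theo:BDDF}
Let $F_1\geq\cdots\geq F_d$ have densities $f_i$ of finite entropy, and assume
that $\J(F_{i-1},F_i)<+\infty$ for $2\leq i\leq d$. Among the ordered random
vectors with these marginals, the entropy is maximized by a unique
distribution. Its density is
$f_1(x_1)\prod_{i=2}^dk_{F_{i-1},F_i}(x_{i-1},x_i)$.
\end{theo}

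For $\bF\in\cf^0$, we denote by $X^\tau$ this Markov chain for the marginals
$(\bF_t,\,t\in\tau)$, and we write $C^\tau_{s,t}$ for its copulas.

\section{Totally positive ordered Markov processes}\label{sec:tp}

This Section introduces the class in which the limit will be identified, and
proves that it has a compactness property.

\subsection{Totally positive copulas}
The facts in the next Lemma are essentially known. Part (iii) is the
composition formula of Karlin~\cite{Ka}. For the continuity and monotonicity
properties of stochastically monotone kernels, see \cite{BJ} and Siburg and
Strothmann~\cite{SS}. We give the proof since our copulas may be singular.

\begin{lem}\label{lem:tp}
\leavevmode
\begin{itemize}
\item[(i)] A TP$_2$ copula $C$ is concave in each variable. In particular
$C(u,v)\geq uv$, and if $(U,V)$ has cdf $C$, then $v\mapsto\E[U\mid V=v]$ has a
non-decreasing version.
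\item[(ii)] If TP$_2$ copulas $C_n$ converge pointwise to $C$, then $C$ is
TP$_2$ and $K_{C_n}\to K_C$ strongly on $L^2(I)$.
\item[(iii)] If $C$ and $D$ are TP$_2$ copulas, so is $C*D$.
\item[(iv)] If $C\leq C'$ and $D\leq D'$ are TP$_2$ copulas, then
$C*D\leq C'*D'$.
\end{itemize}
\end{lem}

\begin{proof}
(i) Take $A_1=[0,u]$, $A_2=(u,1]$ and adjacent intervals $B_1,B_2$ in
\eqref{eq:tp}. This shows that the slopes of $C(u,\cdot)$ are non-increasing.
The other variable is treated in the same way. Finally,
$\E[U\mid V=v]=\int_I(1-\partial_2C(u,v))\,du$.

(ii) Inequality \eqref{eq:tp} passes to the limit. By concavity,
$\partial_1C_n(\cdot,v)\to\partial_1C(\cdot,v)$ a.e., hence in $L^2(I)$. The
functions $\ind_{[0,v]}$ span a dense subspace, and the operators are
contractions.

(iii) Let $E_n$ be the operator of averaging on the dyadic intervals of length
$2^{-n}$. Then $E_nK_CE_nK_DE_n$ is the operator of a copula whose density is
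constant on dyadic squares. The matrix of its values is the product of two
matrices with non-negative $2\times2$ minors. By the Cauchy--Binet formula,
this copula is TP$_2$. It converges to $C*D$, since $E_n$ converges strongly to
the identity. We conclude with (ii).

(iv) The function $(C'-C)(u,\cdot)$ is non-negative and vanishes at $0$ and
$1$, and $\partial_1D(\cdot,v)$ is non-increasing. An integration by parts in
\eqref{eq:star} gives $C*D\leq C'*D$. In the same way, $C'*D\leq C'*D'$.
\end{proof}

\subsection{The class $\cm(\bF)$}

\begin{defi}\label{defi:M}
For $\bF\in\cf$, let $\cm(\bF)$ be the set of (distributions of) Markov
processes $Y=(Y_t,\,t\in I)$ such that $Y_t$ has cdf $\bF_t$ and, for all
$s<t$, $Y_s\leq Y_t$ a.s. and $(Y_s,Y_t)$ is TP$_2$. The set $\cm_\tau(\bF)$ is
defined in the same way for processes indexed by a subdivision $\tau$.
\end{defi}

The quantile process belongs to $\cm(\bF)$. Every element of $\cm(\bF)$ can be
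realized with non-decreasing paths, see \cite[Lemma 1.20]{BJ}, but we shall not
need this. By Lemma~\ref{lem:tp}(iii), it is enough to check the conditions
defining $\cm_\tau(\bF)$ at consecutive times.

Let $Y$ be in one of these sets, and let $U_t=\bF_t(Y_t)$ be its rank at time
$t$. For $s<t$ in the index set, the variable $U_t-U_s$ is centered and is at
least $\bF_t(Y_s)-\bF_s(Y_s)$. Therefore:
\begin{equation}\label{eq:equi}
 \E|U_t-U_s|\leq2\|\bF_s-\bF_t\|_\infty .
\end{equation}

\begin{lem}\label{lem:compact}
Let $\bF\in\cf$, $|\tau_n|\to0$ and $Y^n\in\cm_{\tau_n}(\bF)$. Along a
subsequence, $Y^n$ converges to some $Y\in\cm(\bF)$. Along this subsequence,
for all $s\leq t$, we have $C^{Y^n}_{s,t}\to C^Y_{s,t}$ pointwise and
$K^{Y^n}_{s,t}\to K^Y_{s,t}$ strongly.
\end{lem}

\begin{proof}
Set $U^n_t=\bF_{\tau_n(t)}(Y^n_t)$. We choose a subsequence along which
$(U^n_t,\,t\in I\cap\mathbb Q)$ converges in distribution. By \eqref{eq:equi},
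$\limsup_n\E|U^n_t-U^n_s|\leq2\|\bF_s-\bF_t\|_\infty$ for all $s,t\in I$. Hence
all the finite-dimensional distributions of $U^n$ converge, to those of a
process $U$ with uniform marginals. By Lemma~\ref{lem:tp}(ii), the pairs
$(U_s,U_t)$ are TP$_2$ and the operators converge strongly. For
$s_1<\cdots<s_k$ and continuous $g_1,\ldots,g_k$, we can thus pass to the limit
in
\[
 \E\Big[\prod_{i=1}^kg_i(U^n_{s_i})\Big]
 =\int_I g_1\,K^{Y^n}_{s_1,s_2}\big(g_2\cdots K^{Y^n}_{s_{k-1},s_k}g_k\big).
\]
This shows that $U$ is Markov.

Put $Y_t=\bF_t^{-1}(U_t)$, which is a Markov process with the same copulas as
$U$. We have $Y^n_t=\bF^{-1}_{\tau_n(t)}(U^n_t)$ a.s., the variable $U^n_t$ is
uniform, and $\bF^{-1}_{\tau_n(t)}\to\bF_t^{-1}$ a.e. So
$Y^n_t-\bF_t^{-1}(U^n_t)\to0$ in probability. As $\bF_t^{-1}$ is a.e.
continuous, $Y^n$ converges to $Y$. The closed condition $Y_s\leq Y_t$ is
preserved in the limit.
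\end{proof}

\section{Limit of the maximum entropy order statistics}\label{sec:limit}

We start with two marginals. The next Proposition characterizes the maximum
entropy coupling without any reference to entropy.

\begin{prop}\label{prop:least}
Let $F\geq G$ have finite entropy, with $\J(F,G)<+\infty$, and let $(X_1,X_2)$
have density $f(x)k_{F,G}(x,y)$. Then $(X_1,X_2)$ is TP$_2$. Moreover, every
TP$_2$ pair $(Y_1,Y_2)$ with marginals $F,G$ and $Y_1\leq Y_2$ a.s. satisfies:
\[
 \P(X_1\leq x,\,X_2\leq y)\leq\P(Y_1\leq x,\,Y_2\leq y),\qquad x,y\in\R .
\]
\end{prop}

\begin{proof}
Write $k=k_{F,G}$, and let $x<x'$ and $y<y'$. If $k(x,y')k(x',y)>0$, then
$x<x'\leq y<y'$ lie in the same component of $\Psi$, and \eqref{eq:kernel}
gives $k(x,y)k(x',y')=k(x,y')k(x',y)$. So $(X_1,X_2)$ is TP$_2$.

For $y\leq x$, both sides of the inequality equal $G(y)$. Let $y>x$, and set
$q(s)=\P(Y_1\leq x,\,Y_2>s)$ for $s\geq x$. We have to prove that
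$q(y)\leq\P(X_1\leq x,\,X_2>y)$. Since $\P(Y_1\leq s<Y_2)=\rho(s)$, we have
$q(x)=\rho(x)$, and $q(y)=0$ if $\rho$ vanishes somewhere on $[x,y]$. We may
therefore assume that $[x,y]\subset\Psi$.

For $x\leq s<s'$, apply \eqref{eq:tp} with $A_1=(-\infty,x]$, $A_2=(x,s']$,
$B_1=(s,s']$ and $B_2=(s',+\infty)$. As $Y_1\leq Y_2$, we get:
\[
 \big(q(s)-q(s')\big)\,\rho(s')\geq q(s')\,\big(G(s')-G(s)\big).
\]
The function $q$ is absolutely continuous, since its increments are bounded by
those of $G$. Hence $q'\leq-\ell q$ a.e. on $[x,y]$, and
\[
 q(y)\leq\rho(x)\exp\Big(-\int_x^y\ell\Big).
\]
By \eqref{eq:kernel}, $\P(X_2>y\mid X_1\leq x<X_2)=\exp(-\int_x^y\ell)$. So the
right-hand side is $\P(X_1\leq x,\,X_2>y)$.
\end{proof}

\begin{cor}\label{cor:monotone}
Let $\bF\in\cf^0$. Then $X^\tau\in\cm_\tau(\bF)$, and
$C^\tau_{s,t}\leq C^Y_{s,t}$ for all $Y\in\cm_\tau(\bF)$ and all $s\leq t$ in
$\tau$. In particular, $C^\tau_{s,t}\leq C^{\tau'}_{s,t}$ if
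$\tau\subset\tau'$.
\end{cor}

\begin{proof}
For consecutive times this is Proposition~\ref{prop:least}. The general case
follows from the Markov property and Lemma~\ref{lem:tp}(iii) and (iv). For the
last claim, take for $Y$ the restriction of $X^{\tau'}$ to $\tau$.
\end{proof}

\begin{theo}\label{theo:limit}
Let $\bF\in\cf^0$. There exists a unique $X^\bF\in\cm(\bF)$ whose copulas
$C^\bF_{s,t}$ satisfy:
\begin{equation}\label{eq:least}
 C^\bF_{s,t}\leq C^Y_{s,t}\quad\text{for all $Y\in\cm(\bF)$ and all $s<t$.}
\end{equation}
The process $X^\tau$ converges to $X^\bF$ as $|\tau|\to0$, and
$C^\tau_{s,t}\leq C^\bF_{s,t}$ for all $s<t$ in $\tau$.
\end{theo}

\begin{proof}
Two elements of $\cm(\bF)$ satisfying \eqref{eq:least} are Markov processes
with the same marginals and the same copulas. This gives the uniqueness.

Let $|\tau_n|\to0$. By Lemma~\ref{lem:compact}, a subsequence of $X^{\tau_n}$
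converges to some $X\in\cm(\bF)$. For $Y\in\cm(\bF)$ and $s<t$,
Corollary~\ref{cor:monotone} gives
$C^{\tau_n}_{s,t}\leq C^Y_{\tau_n(s),\tau_n(t)}$, and the right-hand side tends
to $C^Y_{s,t}$ by \eqref{eq:equi}. So $X$ satisfies \eqref{eq:least}. This
proves the existence, and also the convergence, since all the subsequential
limits coincide. The last claim is Corollary~\ref{cor:monotone} applied to the
restriction of $X^\bF$ to $\tau$.
\end{proof}

We close this Section with a bound for finite $d$, proved in
Section~\ref{sec:proof-rate}. Its left-hand side equals $(1-\varrho_S)/6$,
where $\varrho_S$ is Spearman's coefficient of the two extreme order
statistics.

\begin{prop}\label{prop:rate}
Let $(X_1,\ldots,X_d)$ have the distribution given in Theorem~\ref{theo:BDDF}.
Then:
\begin{equation}\label{eq:rate}
 \E\left[\big(F_d(X_d)-F_1(X_1)\big)^2\right]
 \leq\sum_{i=2}^d\int_\R(F_{i-1}-F_i)^2\,dF_{i-1}.
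\end{equation}
\end{prop}

\begin{rem}
The constant $1$ in \eqref{eq:rate} is optimal. Take $d=2$, with $F_1$ and
$F_2$ uniform on $[0,1]$ and $[a,1+a]$. The right-hand side is at most $a^2$.
We have $F_2(X_2)-F_1(X_1)=X_2-X_1-a$, and $(X_2-X_1)/a$ converges in
distribution to a standard exponential variable as $a\downarrow0$. By Fatou's
lemma, the left-hand side is at least $(1-o(1))a^2$.
\end{rem}

\section{The regularity threshold}\label{sec:threshold}

\subsection{Regular marginals}
The next Theorem requires neither densities nor the finiteness of $\J$. Its
proof occupies Sections~\ref{sec:Gamma} to~\ref{sec:proof-rigid}.

\begin{theo}\label{theo:rigid}
Let $\bF\in\cf$ satisfy \eqref{eq:reg} for all $t$ outside a countable set.
Then the quantile process is the only element of $\cm(\bF)$.
\end{theo}

If $\bF_t$ has a density in $L^p$, then H\"older's inequality gives:
\begin{equation}\label{eq:holder}
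 |\bF_t(x)-\bF_t(y)|\leq\|\mathbf f_t\|_p\,|x-y|^{1-1/p}.
\end{equation}
Theorems~\ref{theo:limit} and~\ref{theo:rigid} thus have the following
consequence.

\begin{cor}\label{cor:L2}
Let $\bF\in\cf^0$ satisfy \eqref{eq:reg} for all $t$ outside a countable set.
Then $X^\tau$ converges to the quantile process as $|\tau|\to0$. This applies
if each $\bF_t$ is $1/2$-H\"older, and in particular if each $\mathbf f_t$
belongs to $L^2$.
\end{cor}

\subsection{Rough marginals}
We first produce a non-trivial element of a class $\cm(\bG)$, without paying
attention to the entropy. The construction is in Sections~\ref{sec:split}
and~\ref{sec:proof-cascade}.

\begin{prop}\label{prop:cascade}
Let $\eps>0$. There exist $\bG\in\cf$ and $Y\in\cm(\bG)$ such that:
\begin{itemize}
\item[(i)] each $\bG_t$ has a density $\mathbf g_t$ supported in $[0,3]$, and
$t\mapsto\mathbf g_t$ is continuous from $I$ to $L^p$ for every $1\leq p<2$;
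\item[(ii)] $C^Y_{0,1}(u,v)\leq uv+\eps$ on $I^2$, and $C^Y_{s,t}\neq C^+$ for
all $s<t$.
\end{itemize}
\end{prop}

Adding a drift brings this curve into $\cf^0$, and \eqref{eq:least} transfers
the conclusion to the maximum entropy order statistics.

\begin{theo}\label{theo:rough}
Let $\eps>0$. There exists $\bF\in\cf^0$, with $t\mapsto\mathbf f_t$ continuous
from $I$ to $L^p$ for every $1\leq p<2$, such that $C^\bF_{s,t}\neq C^+$ for
all $s<t$ and, for every subdivision $\tau$:
\begin{equation}\label{eq:indep}
 uv\leq C^\tau_{0,1}(u,v)\leq C^\bF_{0,1}(u,v)\leq uv+\eps,\qquad u,v\in I.
\end{equation}
The cdf's $\bF_t$ are $\alpha$-H\"older, uniformly in $t$, for every
$\alpha<1/2$.
\end{theo}

\begin{proof}
Take $\bG$ and $Y$ from Proposition~\ref{prop:cascade} and set
$\bF_t(x)=\bG_t(x-t)$. Then $\bF\in\cf$. The regularity claims follow from the
continuity of translations in $L^p$ and from \eqref{eq:holder}. The density
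$\mathbf f_t$ has finite entropy, since it is in $L^{3/2}$ and is supported in
$[0,4]$.

Let $s<t$ and $\delta=t-s$. As $\bG_s\geq\bG_t$, we have
$\bF_s(x)\geq\bF_t(x+\delta)$. On an interval $[a,b]$ of length at most
$\delta$, this gives $\bF_s-\bF_t\geq\bF_t(b)-\bF_t$, and hence:
\[
 \int_a^b|\log(\bF_s-\bF_t)|\,d\bF_t\leq\int_0^1|\log v|\,dv=1 .
\]
Finitely many such intervals cover $[0,4]$. So $\J(\bF_s,\bF_t)<+\infty$ and
$\bF\in\cf^0$.

The process $(Y_t+t,\,t\in I)$ belongs to $\cm(\bF)$ and has the same copulas
as $Y$. By \eqref{eq:least}, $C^\bF_{s,t}\leq C^Y_{s,t}$ for all $s<t$. This
gives $C^\bF_{s,t}\neq C^+$ and the last inequality in \eqref{eq:indep}. The
first two come from Lemma~\ref{lem:tp}(i) and Theorem~\ref{theo:limit}.
\end{proof}

\begin{rem}
The countable set of Corollary~\ref{cor:L2} cannot be replaced by a set of
Lebesgue measure zero. In our construction, $\mathbf g_t$ is a step function
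when $t$ is dyadic. Let $\varphi$ be the Cantor function and
$\bF_t(x)=\bG_{\varphi(t)}(x-t)$. Then $\mathbf f_t$ is bounded for every $t$
outside the Cantor set. The proof above, applied to $Y_{\varphi(t)}+t$, still
gives $\bF\in\cf^0$ and \eqref{eq:indep}.
\end{rem}

\begin{rem}
These results settle the question in the H\"older and Lebesgue scales, critical
exponents included. We do not determine the exact borderline among the moduli
of continuity of the form $r^{1/2-o(1)}$.
\end{rem}

\section{Proofs}\label{sec:proofs}

\subsection{Proof of Proposition \ref{prop:rate}}\label{sec:proof-rate}
The argument is an energy estimate, similar to the usual bound on the corrector
in homogenization. Set $U_i=F_i(X_i)$ and $h_i(x)=\E[U_1\mid X_i=x]$, so that
$h_1=F_1$. Fix $i\geq2$, and write $F=F_{i-1}$, $G=F_i$ and $h=h_{i-1}$. On a
component $(a,b)$ of $\Psi$, let
\[
 M(y)=\int_a^yh(x)f(x)\exp\Big(-\int_x^y\ell\Big)dx
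 =\E\big[h(X_{i-1})\ind_{\{X_{i-1}\leq y<X_i\}}\big].
\]
The function $\tilde h=M/\rho$ takes values in $I$ and is locally absolutely
continuous on $\Psi$. By \eqref{eq:kernel} and the Markov property, it is a
version of $h_i$. From $M'=hf-\tilde hg$ we get $\rho\tilde h'=(h-\tilde h)f$.
It follows that, a.e. on $\Psi$:
\begin{align*}
 (\rho\tilde h^2)'&=h^2f-\tilde h^2g-(h-\tilde h)^2f,\\
 \big(\rho\,(F+G)\,\tilde h\big)'&=2hFf-2\tilde hGg-\rho\,(h-\tilde h)f .
\end{align*}
We integrate over each component of $\Psi$. The boundary terms vanish with
$\rho$, and $f=g=0$ a.e. outside $\Psi$. Summing over the components and over
$i$, we obtain:
\begin{align*}
 D&:=\sum_{i=2}^d\int(h_{i-1}-h_i)^2\,dF_{i-1}
 =\E[U_1^2]-\E[h_d(X_d)^2]=\E\big[(U_1-h_d(X_d))^2\big],\\
 V&:=\sum_{i=2}^d\int(F_{i-1}-F_i)(h_{i-1}-h_i)\,dF_{i-1}
 =2\E[U_1^2]-2\E[U_1U_d].
\end{align*}
Thus $V=\E[(U_1-U_d)^2]$. Since $h_d(X_d)$ is the best $L^2$ approximation of
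$U_1$ by a function of $X_d$, we have $D\leq V$. Let $Q$ be the right-hand side
of \eqref{eq:rate}. The Cauchy--Schwarz inequality gives $V^2\leq QD\leq QV$,
hence $V\leq Q$. \qed

\subsection{The function $\Gamma$}\label{sec:Gamma}
In this Section and the next two, we fix $\bF\in\cf$ and $Y\in\cm(\bF)$, and we
set $U_t=\bF_t(Y_t)$. Let $h_t$ be the non-decreasing, left-continuous version
of $u\mapsto\E[U_0\mid U_t=u]$, see Lemma~\ref{lem:tp}(i), and let
\[
 S_t(u)=\E[U_0\ind_{\{U_t\leq u\}}]=\int_0^uh_t .
\]
We have $S_0(u)=u^2/2$. For $s\leq t$, the Markov property gives
$S_t(u)=\E[h_s(U_s)\ind_{\{U_t\leq u\}}]$. Among the events of probability $u$,
the integral of $h_s(U_s)$ is smallest on $\{U_s\leq u\}$. Hence:
\begin{equation}\label{eq:S}
 S_s\leq S_t\quad\text{for }s\leq t .
\end{equation}
If $S_1=S_0$, then $h_t(u)=u$ for all $t$, so $\E[U_0U_t]=\E[U_t^2]$ and
$U_t=U_0$ a.s. In that case $Y$ is the quantile process.

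We order $I\times[-\infty,+\infty]$ by setting $(t,x)\preceq(t',x')$ if
$t\geq t'$ and $x\leq x'$. For $z=(t,x)$, we put:
\[
 \Omega_z=\{Y_t\leq x\},\qquad \bF(z)=\bF_t(x)=\P(\Omega_z),\qquad
 \Phi(z)=\E[U_0\ind_{\Omega_z}]=S_t(\bF(z)).
\]
If $z\preceq z'$, then $\Omega_z\subset\Omega_{z'}$ a.s. For arbitrary $z,z'$,
it follows that
\begin{equation}\label{eq:Phi}
 |\Phi(z)-\Phi(z')|\leq\bF(z\vee z')-\bF(z\wedge z'),
\end{equation}
where $\vee$ and $\wedge$ refer to $\preceq$. In particular $\Phi$ is
continuous. The next Lemma says that $\Phi$ is a convex function of $\bF$ on
every totally ordered set.

\begin{lem}\label{lem:support}
Let $z=(t,x)$ with $u=\bF(z)\in(0,1)$, and set $h(z)=h_t(u)$. For every $z'$
comparable with $z$, we have:
\begin{equation}\label{eq:support}
 \Phi(z')\geq\Phi(z)+h(z)\big(\bF(z')-\bF(z)\big).
\end{equation}
\end{lem}

\begin{proof}
If $z'\preceq z$, the event $\Omega_z\setminus\Omega_{z'}$ depends only on the
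process from time $t$ on, and $U_t\leq u$ on this event. By the Markov
property,
\[
 \Phi(z)-\Phi(z')=\E\big[h_t(U_t)\ind_{\Omega_z\setminus\Omega_{z'}}\big]
 \leq h_t(u)\big(\bF(z)-\bF(z')\big).
\]

Now let $z'=(s,y)\succeq z$, so that $s\leq t$. By \eqref{eq:Phi}, we may
assume that $b=\bF(z')>u$. For $0<\delta<u$, consider the events
\[
 D=\{U_s\leq b,\ U_t>u\},\qquad D_\delta=\{u-\delta<U_t\leq u\}.
\]
Up to null sets, $D=\Omega_{z'}\setminus\Omega_z$ and
$D_\delta\subset\Omega_z\subset\{U_s\leq b\}$. For $a<b$, apply \eqref{eq:tp}
to $(U_s,U_t)$ with $A_1=[0,a]$, $A_2=(a,b]$, $B_1=(u-\delta,u]$ and
$B_2=(u,1]$. This gives $\P(U_s\leq a\mid D_\delta)\geq\P(U_s\leq a\mid D)$.
Since $h_s$ is non-decreasing, the Markov property at time $s$ yields:
\[
 \E[U_0\mid D]=\E[h_s(U_s)\mid D]\geq\E[h_s(U_s)\mid D_\delta]
 =\E[U_0\mid D_\delta]=\frac1\delta\int_{u-\delta}^uh_t .
\]
Letting $\delta\downarrow0$, we get $\E[U_0\mid D]\geq h_t(u)$, which is
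\eqref{eq:support}.
\end{proof}

For $x\in[-\infty,+\infty]$, consider the broken line
\[
 \gamma_x=\big(\{1\}\times[-\infty,x]\big)\cup\big(I\times\{x\}\big)
 \cup\big(\{0\}\times[x,+\infty]\big).
\]
It is totally ordered, and along it $\bF$ is continuous and non-decreasing from
$0$ to $1$. By \eqref{eq:Phi}, we can define $\Gamma$ on
$[-\infty,+\infty]\times I$ by:
\begin{equation}\label{eq:Gamma}
 \Gamma\big(x,\bF(z)\big)=\Phi(z),\qquad z\in\gamma_x .
\end{equation}

\begin{lem}\label{lem:Gamma}
The function $\Gamma(x,u)$ is continuous, non-decreasing in $x$ and convex in
$u$. If $z\in\gamma_x$ and $\bF(z)\in(0,1)$, then $h(z)$ is a subgradient of
$\Gamma(x,\cdot)$ at $\bF(z)$. Moreover, $\Gamma(x,u)=S_0(u)$ if
$u\geq\bF_0(x)$, and $\Gamma(x,u)=S_1(u)$ if $u\leq\bF_1(x)$.
\end{lem}

\begin{proof}
Let $(x_n,u_n)\to(x,u)$, and choose $z_n\in\gamma_{x_n}$ with $\bF(z_n)=u_n$.
Every limit point $z$ of $(z_n)$ lies on $\gamma_x$ and satisfies $\bF(z)=u$.
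As $\Phi$ is continuous on a compact space, $\Gamma$ is continuous. The
statement on subgradients is Lemma~\ref{lem:support}, and it implies the
convexity. For the last statement, take $z$ in \eqref{eq:Gamma} with time
coordinate $0$, respectively $1$.

It remains to prove the monotonicity. Let $x<x'$, and take
$z=(s,y)\in\gamma_x$ and $z'=(t,y')\in\gamma_{x'}$ with $\bF(z)=\bF(z')=u$. If
$s\leq t$, then $\Phi(z)=S_s(u)\leq S_t(u)=\Phi(z')$ by \eqref{eq:S}. If $s>t$,
then $s>0$ and $t<1$, so that $y\leq x<x'\leq y'$. Thus $z\preceq z'$, and
$\Phi(z)=\Phi(z')$ by \eqref{eq:Phi}.
\end{proof}

We can therefore define a finite non-negative measure on $\R\times I$ by
\[
 \sigma(dx,du)=d_x\Gamma(x,u)\,du .
\]
We shall use the following parabolic version of Aleksandrov's theorem.

\begin{lem}[Krylov {\cite[Appendix 2]{Kr87}}]\label{lem:krylov}
Let $\Gamma$ be continuous on $\R\times(0,1)$, non-decreasing in the first
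variable and convex in the second. For Lebesgue-a.e. $(x,u)$, there exist real
numbers $j,\beta,\kappa$ such that, as $(\xi,v)\to(0,0)$:
\begin{equation}\label{eq:taylor}
 \Gamma(x+\xi,u+v)=\Gamma(x,u)+j\xi+\beta v+\frac\kappa2v^2+o(|\xi|+v^2).
\end{equation}
\end{lem}

\begin{proof}
We recall the argument, which is short in this dimension. At a.e. $(x,u)$, the
convex function $\Gamma(x,\cdot)$ has a second order expansion at $u$, with
coefficients $\beta$ and $\kappa$. By the differentiation theorem for the
rectangles $[x-r^2,x+r^2]\times[u-r,u+r]$, which are the balls of a doubling
metric, at a.e. $(x,u)$ there is also $j$ such that the total variation of
$\sigma-j\,dx\,du$ on this rectangle is $o(r^3)$. At such a point, for each
fixed $\xi$, the function
\[
 v\mapsto r^{-2}\big(\Gamma(x+r^2\xi,u+rv)-\Gamma(x,u)-\beta rv\big)
\]
converges in $L^1_{\mathrm{loc}}$ to $j\xi+\kappa v^2/2$ as $r\downarrow0$. By
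convexity the convergence is locally uniform in $v$. By monotonicity it is
locally uniform in $(\xi,v)$, which is \eqref{eq:taylor}.
\end{proof}

\subsection{The contact set}\label{sec:contact}
Lemma~\ref{lem:krylov} says nothing about the singular part of $\sigma$. To
handle it, we look for points where $\Gamma(x,\cdot)$ is touched from above by
a parabola. Let
\[
 W(x,u)=\Gamma(x,u)-u^2/2 .
\]
By Lemma~\ref{lem:Gamma}, $W(-\infty,\cdot)=0$, $W(+\infty,\cdot)=S_1-S_0$ and
$W(x,0)=W(x,1)=0$. Let $\Sigma$ be the set of $(x,u)\in\R\times I$ such that,
for some $\theta\in I$, the point $u$ maximizes $v\mapsto W(x,v)-\theta v$ on
$I$. This set is closed. For such $x,u,\theta$, we have:
\begin{equation}\label{eq:touch}
 \Gamma(x,v)\leq\Gamma(x,u)+(\theta+u)(v-u)+\tfrac12(v-u)^2,\qquad v\in I.
\end{equation}
If in addition $0<u<1$, the convex function $\Gamma(x,\cdot)$ is therefore
differentiable at $u$, with derivative $\theta+u$.

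\begin{lem}\label{lem:contact}
If $S_1\neq S_0$, then $\sigma(\Sigma)>0$.
\end{lem}

\begin{proof}
For $\theta\in I$, set $\Lambda(x,\theta)=\max_{v\in I}(W(x,v)-\theta v)$. This
function is continuous and non-decreasing in $x$. We have
$\Lambda(-\infty,\cdot)=0$, and $\Lambda(+\infty,\theta)>0$ for small $\theta$.

Fix $x\in\R$. Let $\Sigma_x$ be the section of $\Sigma$ at $x$, and let
$\Theta=\{\theta\in I;\ \Lambda(x,\theta)>0\}$. For $\theta\in\Theta$, the
smallest maximizer $u(\theta)$ belongs to $\Sigma_x\cap(0,1)$. Let
$\theta<\theta'$ in $\Theta$. Adding the two optimality conditions gives
$u(\theta')\leq u(\theta)$. Comparing the derivatives of $\Gamma(x,\cdot)$ at
these two points gives $\theta'+u(\theta')\leq\theta+u(\theta)$, that is:
\[
 u(\theta)-u(\theta')\geq\theta'-\theta .
\]
Hence the image of the Lebesgue measure on $\Theta$ by
$\theta\mapsto u(\theta)$ is at most the Lebesgue measure on $\Sigma_x$.

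Let $x'<x$. The difference $\Lambda(x,\theta)-\Lambda(x',\theta)$ is zero
outside $\Theta$, and on $\Theta$ it is at most
$\Gamma(x,u(\theta))-\Gamma(x',u(\theta))$. Therefore:
\[
 \int_I\big(\Lambda(x,\theta)-\Lambda(x',\theta)\big)d\theta
 \leq\int_{\Sigma_x}\big(\Gamma(x,u)-\Gamma(x',u)\big)du
 =\sigma\big((x',x]\times\Sigma_x\big).
\]
We sum over the consecutive points $x',x$ of $\delta\mathbb Z$. This shows that
the closed $\delta$-neighborhood of $\Sigma$ has $\sigma$-measure at least
$\int_I\Lambda(+\infty,\theta)\,d\theta>0$. As $\Sigma$ is closed and $\sigma$
is finite, we conclude by letting $\delta\downarrow0$.
\end{proof}

\subsection{Proof of Theorem \ref{theo:rigid}}\label{sec:proof-rigid}
Let $T_0$ be the countable exceptional set, and assume that $Y\in\cm(\bF)$ is
not the quantile process, so that $S_1\neq S_0$. We claim that $\sigma$-a.e.
point $(x,u)$ has the following properties:
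\begin{enumerate}
\item $0<u<1$, and $u=\bF_t(x)$ for some $t\in I\setminus T_0$;
\item the derivative $j=\partial_x\Gamma(x,u)$ exists in $(0,+\infty]$;
\item if $j<+\infty$, then the expansion \eqref{eq:taylor} holds.
\end{enumerate}
By Lemma~\ref{lem:Gamma}, $\sigma$ vanishes on $\{u>\bF_0(x)\}$ and on
$\{u<\bF_1(x)\}$. Every other point lies on the graph of some $\bF_t$, by
continuity in $t$. Each of these graphs is $\sigma$-null: for all but countably
many $u$ the set $\{x;\ \bF_t(x)=u\}$ is a single point, and $\Gamma(\cdot,u)$
is continuous. This gives (1). Next, by de la Vall\'ee Poussin's theorem
\cite[Chapter IV]{Sa}, a continuous non-decreasing function has derivative
$+\infty$ a.e. for the singular part of its Stieltjes measure. Its derivative
is finite and positive a.e. for the absolutely continuous part. Applied to each
$\Gamma(\cdot,u)$, this gives (2), and shows that the restriction of $\sigma$
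to $\{j<+\infty\}$ is absolutely continuous. So (3) follows from
Lemma~\ref{lem:krylov}.

By Lemma~\ref{lem:contact}, we can fix $(x,u)\in\Sigma$ with these three
properties, and $t$ as in (1). For small $r>0$, set
\[
 w=w(r)=\bF_t(x)-\bF_t(x-r),
\]
which tends to $0$ with $r$. By \eqref{eq:reg}, there is a constant $M$ such
that $w^2\leq Mr$ along a sequence $r\downarrow0$. By \eqref{eq:Gamma}, we have
$\Phi(t,x)=\Gamma(x,u)$ and $\Phi(t,x-r)=\Gamma(x-r,u-w)$.

\medskip\noindent\emph{Case $j=+\infty$.}
The subgradient $h=h(t,x)$ is the derivative $\theta+u$ appearing in
\eqref{eq:touch}. By \eqref{eq:support}, we have
\[
 \Gamma(x-r,u-w)\geq\Gamma(x,u)-hw .
\]
By monotonicity and \eqref{eq:touch}, we also have
\[
 \Gamma(x-r,u-2w)\leq\Gamma(x,u-2w)\leq\Gamma(x,u)-2hw+2w^2 .
\]
The convexity of $\Gamma(x-r,\cdot)$ now gives:
\[
 \Gamma(x-r,u)\geq2\Gamma(x-r,u-w)-\Gamma(x-r,u-2w)\geq\Gamma(x,u)-2w^2 .
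\]
Hence $j\leq2M$, a contradiction.

\medskip\noindent\emph{Case $0<j<+\infty$.}
Fix an integer $n\geq1$, and let $u_k=u-kw/n$ for $-1\leq k\leq n$. Choose
$x=x_0\geq x_1\geq\cdots\geq x_n=x-r$ with $\bF_t(x_k)=u_k$, and put
$z_k=(t,x_k)$. For $0\leq k<n$, we use \eqref{eq:support} and then the fact
that $h(z_k)$ is a subgradient of $\Gamma(x_k,\cdot)$ at $u_k$:
\[
 \Phi(z_k)-\Phi(z_{k+1})\leq h(z_k)\,\frac wn
 \leq\Gamma(x_k,u_{k-1})-\Gamma(x_k,u_k).
\]
We sum over $k$ and insert \eqref{eq:taylor}. With $P(v)=\beta v+\kappa v^2/2$,
this gives, for fixed $n$ and $r\downarrow0$:
\[
 jr-P(-w)\leq P(w/n)-P(-w+w/n)+o(r+w^2).
\]
Since $P(w/n)+P(-w)-P(-w+w/n)=\kappa w^2/n$, we obtain
\[
 jr\leq\frac{\kappa w^2}{n}+o(r+w^2).
\]
We have $\kappa\geq0$ by convexity, so $j\leq\kappa M/n$. As $n$ is arbitrary,
$j=0$. This contradiction ends the proof. \qed

\subsection{Splitting a move}\label{sec:split}
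We call a pair $(F,G)$ of absolutely continuous cdf's a \emph{move} of mass
$\eta>0$ if there exist $a<b<a'<b'$ such that:
\begin{itemize}
\item $dF$ and $dG$ agree outside $(a,b')$;
\item on $(a,b')$, the measure $dF$ is $\eta$ times the uniform distribution on
$[a,b]$, and $dG$ is $\eta$ times the uniform distribution on $[a',b']$.
\end{itemize}
The \emph{size} of the move is $\min(b-a,\,a'-b,\,b'-a')$, and its \emph{block}
is the interval of ranks $B=[F(a),F(a)+\eta]$. Notice that $F\geq G$.

Let $\Pi_B$ be the operator which replaces a function by its average on $B$ and
leaves it unchanged outside $B$. It is the Markov operator of the pair $(U,V)$
in which $V=U$ if $U\notin B$, and $V$ is drawn afresh uniformly in $B$
otherwise. This pair is TP$_2$. Indeed, it is a limit of pairs with TP$_2$
densities $\sum_i|D_i|^{-1}\ind_{D_i\times D_i}$, where $(D_i)$ is a partition
of $I$ into intervals, one of which is $B$. Moreover,
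$F^{-1}(U)\leq G^{-1}(V)$ a.s., since the two quantile functions agree outside
$B$ and $b<a'$.

The next Lemma imitates one move by many smaller ones. Mixing $m$ pieces
through exchanges between neighbors takes about $m^2$ rounds, and each round
uses up some length. So the mass is divided by about $m$ while the size is
divided by about $m^2$. This is the source of the exponent $1/2$.

\begin{lem}\label{lem:split}
Let $m\geq4$ be even, let $R\geq1$ be an integer, and set $n=Rm+R+5m/2$. Let
$(F,G)$ be a move with mass $\eta$, block $B$ and size at least $\lambda$, and
set $w=\lambda/(m+6R+5)$. There exist cdf's $F=F^0,F^1,\ldots,F^n=G$, with
densities $f^i$, such that each $(F^{i-1},F^i)$ is a move with mass at most
$2\eta/m$ and size at least $w$. Their blocks $B_i$ and densities satisfy:
\begin{align}
 \|\Pi_{B_1}\cdots\Pi_{B_n}-\Pi_B\|_{L^2\to L^2}&\leq\exp(-\pi^2R/m^2),
 \label{eq:mix}\\
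 \|f^i-f^0\|_p&\leq2\eta\,w^{1/p-1},\qquad 0\leq i\leq n,\ p\geq1 .
 \label{eq:Lp}
\end{align}
\end{lem}

\begin{proof}
Cut the mass on $[a,b]$ into $m$ equal pieces, numbered from left to right. We
proceed in three stages. Pieces, or groups of pieces, are always displaced one
at a time, starting from the rightmost.
\begin{enumerate}
\item Piece $i$ is sent to the uniform measure of the same mass on
$[b+iw,\,b+(i+1)w]$. This takes $m$ moves.
\item We perform $2R+1$ rounds, in each of which every group is translated by
$3w$. In the odd rounds the groups are $\{1,2\},\{3,4\},\ldots,\{m-1,m\}$. In
the even rounds they are $\{1\},\{2,3\},\ldots,\{m-2,m-1\},\{m\}$. This takes
$(R+1)m/2+R(m/2+1)$ moves. The right end of piece $m$ is then at
$b+(m+6R+4)w\leq a'-w$.
\item Piece $i$ is sent to the uniform measure of the same mass on the $i$-th
of $m$ equal subintervals of $[a',b']$. This takes $m$ moves.
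\end{enumerate}
In each displacement, the source, the target and the gap between them have
length at least $w$, and they contain no other mass. So we have $n$ moves with
the stated masses and sizes. At all times, each piece has mass $\eta/m$ and is
uniform on an interval of length at least $w$. Its density thus has $L^p$ norm
at most $(\eta/m)w^{1/p-1}$, which gives \eqref{eq:Lp}.

The pieces keep their order, so piece $i$ always occupies the $i$-th of $m$
equal subintervals of ranks in $B$. The operators of the odd and even rounds
are the orthogonal projections $P$ and $P'$ which average on the corresponding
groups. The first and last stages average on single pieces, and are absorbed by
$P$. Therefore
\[
 \Pi_{B_1}\cdots\Pi_{B_n}=(PP')^RP=(PP'P)^R .
\]
Like $\Pi_B$, this operator is the identity on functions vanishing on $B$, and
it vanishes on the kernel of $P$. If a function takes the values
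$g_1,\ldots,g_{m/2}$ on the groups of the odd rounds, then its image by $PP'P$
takes the values $(g_{i-1}+2g_i+g_{i+1})/4$, with $g_0=g_1$ and
$g_{m/2+1}=g_{m/2}$. This symmetric matrix has the eigenvectors
$g_i=\cos((2i-1)l\pi/m)$, with eigenvalues $\cos^2(l\pi/m)$, for $0\leq l<m/2$.
The case $l=0$ corresponds to the constants on $B$. So the norm in
\eqref{eq:mix} equals $\cos^{2R}(\pi/m)$, which is at most $\exp(-\pi^2R/m^2)$.
\end{proof}

\subsection{Proof of Proposition \ref{prop:cascade}}\label{sec:proof-cascade}
Choose an integer $L\geq1$ with $2e^{-5L}\leq\eps$. For $k\geq1$, set:
\[
 m_k=2^{k+1},\qquad R_k=Lk^2m_k^2,\qquad n_k=R_km_k+R_k+5m_k/2 .
\]
Let $N_0=1$, $N_k=n_1\cdots n_k$ and $\tau_k=\{i/N_k;\ 0\leq i\leq N_k\}$. The
$n_k$ are even, so the union of the $\tau_k$ contains the dyadic points of $I$.
We have $n_k\leq2R_km_k\leq L\,128^k$, and hence:
\begin{equation}\label{eq:Nk}
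 N_{k-1}\leq L^{k-1}\,128^{k(k-1)/2}\leq e^{4Lk^2}.
\end{equation}

\medskip\noindent\emph{The curve.}
Let $\bG_0$ and $\bG_1$ be the uniform cdf's on $[0,1]$ and $[2,3]$. They form
a move with mass $1$, size $1$ and block $I$. Suppose that $\bG_t$ is defined
for $t\in\tau_{k-1}$, and that consecutive cdf's form moves. We define $\bG_t$
for $t\in\tau_k$ by splitting each of these moves, using Lemma~\ref{lem:split}
with parameters $m_k$, $R_k$ and $\lambda_{k-1}$. Here $\eta_0=\lambda_0=1$
and
\[
 \eta_k=\prod_{i=1}^k\frac2{m_i}=2^{-k(k+1)/2},\qquad
 \lambda_k=\prod_{i=1}^k\frac1{m_i+6R_i+5}=2^{-k^2+O(k\log k)}.
\]
By induction, the moves of level $k$ have mass at most $\eta_k$ and size at
least $\lambda_k$.

Fix $1\leq p<2$, and set
\[
 c_k=2\eta_k\lambda_{k+1}^{1/p-1}=2^{-(1/p-1/2)k^2+O(k\log k)} .
\]
This sequence is summable. By \eqref{eq:Lp}, we have
$\|\mathbf g_t-\mathbf g_s\|_p\leq c_k$ whenever $s\in\tau_k$,
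$t\in\tau_{k+1}$ and $s\leq t\leq s+1/N_k$. It follows that
$\|\mathbf g_t-\mathbf g_{\tau_k(t)}\|_p\leq\sum_{i\geq k}c_i$ for
$t\in\bigcup_i\tau_i$. For $s,t\in\bigcup_i\tau_i$ with $|t-s|\leq1/N_k$, we
get:
\[
 \|\mathbf g_t-\mathbf g_s\|_p\leq3\sum_{i\geq k}c_i .
\]
So $t\mapsto\mathbf g_t$ extends to a continuous map from $I$ to $L^p$, and the
extension does not depend on $p$. The $\mathbf g_t$ are probability densities
supported in $[0,3]$, and their cdf's are non-increasing in $t$. Thus
$\bG\in\cf$ and (i) holds.

\medskip\noindent\emph{The process.}
Let $(U^k_t,\,t\in\tau_k)$ be the Markov chain with uniform marginals whose
transition operators are the $\Pi_B$ of the successive moves of level $k$. As
seen in Section~\ref{sec:split}, the process $Y^k_t=\bG_t^{-1}(U^k_t)$ belongs
to $\cm_{\tau_k}(\bG)$. Let $Y\in\cm(\bG)$ be a subsequential limit given by
Lemma~\ref{lem:compact}.

Let $s'<t'$ be consecutive points of some $\tau_i$, and let $B$ be the block of
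the corresponding move, so that $K^{Y^i}_{s',t'}=\Pi_B$. For $k>i$, the
operator $K^{Y^{k-1}}_{s',t'}$ is a product of at most $N_{k-1}$ contractions.
By \eqref{eq:mix}, passing to level $k$ replaces each of them by a contraction
at distance at most $e^{-\pi^2Lk^2}$. We sum over $k$, use \eqref{eq:Nk}, and
pass to the strong limit:
\begin{equation}\label{eq:final}
 \|K^Y_{s',t'}-\Pi_B\|_{L^2\to L^2}
 \leq\sum_{k\geq1}e^{(4-\pi^2)Lk^2}\leq2e^{-5L}.
\end{equation}
For $i=0$, the operator $\Pi_I$ is that of the independence copula. Since
$C(u,v)=\int_0^uK_C\ind_{[0,v]}$ for any copula $C$, we get
$C^Y_{0,1}(u,v)\leq uv+\eps$.

Finally, any interval $[s,t]$ with $s<t$ contains two consecutive points
$s'<t'$ of some $\tau_i$. The identity is at distance $1$ from $\Pi_B$, so
\eqref{eq:final} shows that $C^Y_{s',t'}\neq C^+$. By Lemma~\ref{lem:tp}(iv),
\[
 C^Y_{s,t}=C^Y_{s,s'}*C^Y_{s',t'}*C^Y_{t',t}
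 \leq C^+*C^Y_{s',t'}*C^+=C^Y_{s',t'} .
\]
Hence $C^Y_{s,t}\neq C^+$, which completes the proof of (ii). \qed

\section{Overview of the notations}\label{sec:overview}

\begin{itemize}
\item[-] $\cf$: continuous, stochastically increasing curves of continuous
cdf's.
\item[-] $\cf^0$: curves in $\cf$ to which Theorem~\ref{theo:BDDF} applies
along every subdivision.
\item[-] $\tau$, $|\tau|$, $\tau(t)$: a subdivision of $I$, its mesh, and its
last point in $[0,t]$.
\item[-] $X^\tau$, $C^\tau_{s,t}$: the maximum entropy order statistics along
$\tau$, and their copulas.
\item[-] $X^\bF$, $C^\bF_{s,t}$: the limit process and its copulas, see
Theorem~\ref{theo:limit}.
\item[-] $\cm(\bF)$, $\cm_\tau(\bF)$: totally positive ordered Markov processes
with marginals $\bF$, see Definition~\ref{defi:M}.
\item[-] $C^+$, $K_C$, $C*D$: the comonotone copula, the operator of $C$, and
the product \eqref{eq:star}.
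\item[-] $\Gamma$, $\sigma$, $\Sigma$: the function \eqref{eq:Gamma}, its
derivative in $x$ as a measure, and the contact set of
Section~\ref{sec:contact}.
\item[-] $\Pi_B$: averaging on the block of ranks $B$, see
Section~\ref{sec:split}.
\end{itemize}

\end{document}
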